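\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title[Finite sums with a higher degree inexact model]{Tight Oracle Complexity of Convex Finite Sums with a Higher Degree Inexact Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Inexact model, Finite sum, Lower bound, Variance reduction, Fast gradient method, Secret sharing, Convex optimization.}

\begin{document}

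\begin{abstract}
We study the minimization of an average of $m$ convex functions on a convex compact set of Euclidean radius $R$, when an oracle call returns a $(\delta,L,q)$-model \cite{Alkousa} of one function. The functions and their models are $M$-Lipschitz, where $M=\infty$ is allowed. For $q\in(0,2)$ and unrestricted dimension, we prove that the best expected error of a randomized method after $mN$ calls is, up to absolute constants,
\[
\min\left\{\frac{MR}{\sqrt{mN}},\ \ \frac{MR}{\sqrt m\,N}+E_N\!\left(\frac{R}{\sqrt m}\right),\ \ E_N(R)\right\}.
\]
The function $E_N$ is explicit, and $E_N(r)=\frac{Lr^2}{2N^2}+\frac{\delta r^q}{N^{(3q-2)/2}}$ for $q\ge1$. Thus, for $M=\infty$, no stochastic method improves on a full-batch method by more than a constant factor. For fixed $M<\infty$, $\delta>0$ and $N\to\infty$, the degree $q=4/3$ is a threshold: variance reduction divides the error by order $m^{q/2}$ if $1<q<4/3$, and only by a constant if $q>4/3$. The main lower bound distributes each step of a hard problem among the components by secret sharing. The middle rate is attained by a new variance reduced fast gradient method.
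\end{abstract}

\maketitle

\section{Introduction}

Many large problems in statistics and machine learning ask for the minimum of an average of $m$ convex functions. When $m$ is large, the cost of a first-order method is measured by the number of components that it examines. We call $m$ such examinations a \emph{pass}, and we let $R$ bound the distance from the starting point to a solution.

If the components are $L$-smooth, the fast gradient method applied to the whole sum has error $O(LR^2/N^2)$ after $N$ passes \cite{Nesterov}. Variance reduction \cite{SVRG,Katyusha} lowers this to $O(LR^2/(mN^2))$, apart from a short initial phase. Woodworth and Srebro \cite{WS} proved that this rate is optimal. For $M$-Lipschitz components with a proximal oracle, they showed that the optimal rate is $MR/(\sqrt m N)$, again apart from an initial phase.

A separate line of work weakens the information available about a function. Devolder, Glineur and Nesterov \cite{DGN} allowed an affine minorant whose error at distance $t$ from the query point is at most $\frac L2t^2+\delta$. Gasnikov and Tyurin \cite{GT} replaced the affine function by an arbitrary convex one, called a model (see also \cite{Stonyakin}). Nabou, Glineur and Necoara \cite{Nabou} replaced $\delta$ by $\delta t^q$. Alkousa, Stonyakin, Gasnikov, Abdo and Alcheikh \cite{Alkousa} combined the two extensions. Their $(\delta,L,q)$-model of a convex function $f$ at $y$ is a convex function $\phi$ such that
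\begin{equation}\label{eq:intro}
0\le f(x)-\phi(x)\le \frac L2\|x-y\|^2+\delta\|x-y\|^q,\quad \forall x\in Q.
\end{equation}
For the gradient and fast gradient methods, they gave the rates
\begin{equation}\label{eq:source}
O\left(\frac{LR^2}{N}+\frac{\delta R^q}{N^{q/2}}\right)\quad\text{and}\quad O\left(\frac{LR^2}{N^2}+\frac{\delta R^q}{N^{(3q-2)/2}}\right),
\end{equation}
which are the same as for affine models. They left stochastic methods for finite sums with this model to future work \cite[Remark 3.7 and Sect.~10]{Alkousa}.

Several results are close to this question. Stochastic methods with nonlinear models were analyzed in \cite{AsiDuchi,Chadha,DD,Dvinskikh}, but their bounds do not exploit a finite number of components. Rodomanov, Jiang and Stich \cite[Theorem 6.3]{RJS} treated components with \emph{affine} $(\delta,L)$-models valid on all of $\R^n$. They obtained the error $O(LR^2/(mN^2)+N\delta)$ in $O(N)$ passes, once $N$ exceeds a multiple of $\log\log m$. For a single function with a first-order oracle, H\"older lower bounds are classical \cite{NY,GN}, and sharp constants were recently studied in \cite{ZG}. Since nonlinear models cost nothing in \eqref{eq:source}, one might expect the rate of \cite{RJS} to extend to them too.

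In this paper, we show that it does not, and we find how far \eqref{eq:source} can be improved for finite sums. The difficulty in proving such a lower bound is explained in \cite[Sect.~5]{WS}. A hidden term placed in many components is found quickly by sampling, while a term placed in one component has weight only $1/m$. We avoid both problems with Shamir's secret sharing \cite{Shamir}. Each component holds one share of the next useful direction. Any half of the shares leave this direction undetermined, yet every wrong direction contradicts at least half of them. To our knowledge, this is the first lower bound that separates nonlinear from affine $(\delta,L,q)$-models in the order of complexity.

\subsection{Contributions}
All results concern convex components, the Euclidean norm, and the worst case over the dimension. The components and their models are $M$-Lipschitz, $M\in(0,\infty]$.
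\begin{itemize}
\item We determine the minimax error of randomized methods after $N\ge1$ passes, up to absolute constants, for all $m,M,\delta,L$ and $q\in[0,2)$. For $q=0$ we assume $\delta\le MR$ (Theorem \ref{thm:main}).

\item We prove a lower bound by secret sharing, on a Euclidean ball of polynomial dimension (Theorem \ref{thm:shared}). For $M=\infty$ and $q\ge1$, it shows that the second rate in \eqref{eq:source}, with a full pass per iteration, is optimal among all randomized methods.

\item We construct a variance reduced fast gradient method for arbitrary convex models, with known parameters and $M<\infty$. Its bound has no logarithmic factor or initial phase (Theorem \ref{thm:vr}).

\item For fixed $M<\infty$, $\delta>0$ and $N\to\infty$, we show that the gain over full-batch methods is of order $m^{q/2}$ for $1<q<4/3$, and of order $1$ for $4/3<q<2$ (Corollary \ref{cor:threshold}).
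\end{itemize}

\subsection{Paper Organization}
Sect.~\ref{sec:problem} fixes the problem and the notation. Sect.~\ref{sec:def} defines the oracle and the function $E_N$. Sect.~\ref{sec:upper} contains the methods, and Sect.~\ref{sec:lower} the lower bounds. In Sect.~\ref{sec:rate} we combine them and derive the consequences. Sect.~\ref{sec:conclusion} concludes.

\section{Problem Statement and Fundamentals}\label{sec:problem}

Our problem is
\begin{equation}\label{eq:problem}
\min_{x\in Q}\Big\{f(x):=\frac1m\sum_{i=1}^m f_i(x)\Big\}.
\end{equation}
The set $Q\subset\R^n$ is convex and compact, contains $0$, and lies in the Euclidean ball $B_R=\{x:\|x\|\le R\}$, where $R>0$. The functions $f_i:Q\to\R$ are convex and continuous, and $x_*$ denotes a solution. We write $\av a_i=\frac1m\sum_{i=1}^m a_i$, and $\asymp$ means equality up to absolute constant factors.

Fix $q\in[0,2)$ and $L,\delta\ge0$ with $L+\delta>0$, and put
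\[
\omega(t)=\frac L2t^2+\delta t^q,\quad t\ge0 .
\]
Here $\omega(0)=0$ for $q>0$, and $\omega(0)=\delta$ for $q=0$. The function $\omega$ is nondecreasing, and $\omega(at)\le a^2\omega(t)$ for $a\ge1$. Consequently,
\begin{equation}\label{eq:quad}
\omega(t)\le\omega(t_0)+\frac{\omega(t_0)}{t_0^2}\,t^2,\quad\forall t\ge0,\ t_0>0 .
\end{equation}

We will use a standard consequence of strong convexity. If $\chi$ is convex, $\beta>0$, and $v$ minimizes $\chi+\beta\|\cdot-u\|^2$ on $Q$, then
\begin{equation}\label{eq:three}
\chi(v)-\chi(x)\le\beta\left(\|u-x\|^2-\|v-x\|^2-\|v-u\|^2\right),\quad\forall x\in Q .
\end{equation}

\section{Finite sums with $(\delta,L,q)$-model: Definitions and Examples}\label{sec:def}

\begin{definition}\label{def:model}
A continuous convex function $\phi:Q\to\R$ is a \emph{$(\delta,L,q)$-model} of $f_i$ at $y\in Q$ if
\[
0\le f_i(x)-\phi(x)\le\omega(\|x-y\|),\quad\forall x\in Q .
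\]
\end{definition}

This is \cite[Definition 3.2]{Alkousa}, with $f_{\delta,L,q}(y)=\phi(y)$ and $\psi_{\delta,L,q}(x,y)=\phi(x)-\phi(y)$. We add continuity so that the auxiliary problems have solutions.

\begin{definition}\label{def:risk}
Let $M\in(0,\infty]$. An \emph{instance} is a problem \eqref{eq:problem} in any dimension, together with a map $(i,y)\mapsto\phi_{i,y}$, called the oracle. Here $\phi_{i,y}$ is a $(\delta,L,q)$-model of $f_i$ at $y$, and all $f_i$ and $\phi_{i,y}$ are $M$-Lipschitz on $Q$. For $M=\infty$ the last condition is void.

A \emph{method} knows $Q$ and all the parameters. It chooses pairs $(i,y)$ adaptively, possibly at random, and each call gives it the whole function $\phi_{i,y}$. It finally returns a point $\widehat x\in Q$. Its memory and computations are unrestricted. For an integer $N\ge1$, the \emph{minimax error} is
\[
\mathcal R_N=\inf_{\text{methods with at most }mN\text{ calls}}\ \ \sup_{\text{instances}}\ \big(\E f(\widehat x)-f(x_*)\big).
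\]
\end{definition}

\begin{example}(\textit{Individual composite terms}).
Let $f_i=g_i+h_i$ with $g_i,h_i$ convex and continuous. Suppose that $\|\nabla g_i(x)-\nabla g_i(y)\|\le L_\nu\|x-y\|^\nu$ for some $\nu\in[0,1)$. Linearizing $g_i$ at $y$ and keeping $h_i$ gives a model with $q=1+\nu$, $\delta=L_\nu/(1+\nu)$ and any $L\ge0$.
\end{example}

\begin{example}(\textit{Worst-case losses}).
Let $f_i=\max_j g_{ij}$ be a finite maximum of convex functions satisfying the same H\"older condition. The maximum of their linearizations at $y$ is a model with the same parameters, although $f_i$ is in general not differentiable.
\end{example}

All our bounds are expressed through the function
\begin{equation}\label{eq:E}
E_N(r)=\min_{1\le\theta\le N}\theta\,\omega\!\left(\frac{r}{\theta\sqrt N}\right)
=\min_{1\le\theta\le N}\left\{\frac{Lr^2}{2N\theta}+\frac{\delta r^q\,\theta^{1-q}}{N^{q/2}}\right\}.
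\end{equation}
The choices $\theta=1$ and $\theta=N$ give the two rates in \eqref{eq:source}.

\begin{lemma}\label{lem:E}
Let $r>0$ and $N\ge1$.
\begin{enumerate}
\item[(i)] If $q\ge1$, then $E_N(r)=\dfrac{Lr^2}{2N^2}+\dfrac{\delta r^q}{N^{(3q-2)/2}}$.
\item[(ii)] If $q<1$, then $E_N(r)\asymp\dfrac{Lr^2}{N^2}+\dfrac{L^{\frac{1-q}{2-q}}\delta^{\frac1{2-q}}\,r}{\sqrt N}+\dfrac{\delta r^q}{N^{q/2}}$.
\item[(iii)] If $a,b\ge1$, $s\ge\frac{r}{b\sqrt N}$ and $\tau\in[\frac1{aN},1]$, then $\omega(\tau s)\ge\dfrac{\tau E_N(r)}{ab^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the expression in braces in \eqref{eq:E} as $U/\theta+W\theta^{1-q}$. For $q\ge1$ it is nonincreasing in $\theta$, which gives (i).

For $q<1$ it is at least $\max\{U/N,\ W,\ U^{\frac{1-q}{2-q}}W^{\frac1{2-q}}\}$, the last number being a weighted geometric mean of its two terms. It is at most twice this maximum at the point of $[1,N]$ nearest to $(U/W)^{1/(2-q)}$, or at $\theta=N$ if $W=0$. This gives (ii).

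For (iii), put $\theta=\min\{1/\tau,N\}$ and $\lambda=1/(\tau\theta)\in[1,a]$. Then
\[
E_N(r)\le\theta\,\omega(b\lambda\tau s)\le\theta b^2\lambda^2\omega(\tau s)=\frac{b^2\lambda}{\tau}\,\omega(\tau s)\le\frac{ab^2}{\tau}\,\omega(\tau s).\qedhere
\]
\end{proof}

\section{Stochastic methods with $(\delta,L,q)$-model}\label{sec:upper}

\subsection{Stochastic gradient method}
The first bound is the standard one for stochastic model-based methods \cite{AsiDuchi,DD}. We include its short proof.

\begin{theorem}\label{thm:sgd}
Let $M<\infty$, $T\ge1$, $\beta=M\sqrt T/(2R)$ and $u_0=0$. For $t=1,\dots,T$, draw $i_t\in\{1,\dots,m\}$ uniformly and independently, and let $u_t$ minimize $\phi_{i_t,u_{t-1}}+\beta\|\cdot-u_{t-1}\|^2$ on $Q$. Then $\widehat x=\frac1T\sum_{t=0}^{T-1}u_t$ satisfies
\[
\E f(\widehat x)-f(x_*)\le\omega(0)+\frac{MR}{\sqrt T}.
\]
\end{theorem}

\begin{proof}
Since the model is $M$-Lipschitz,
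\[
\phi_{i_t,u_{t-1}}(u_t)\ge f_{i_t}(u_{t-1})-\omega(0)-M\|u_t-u_{t-1}\|.
\]
Together with \eqref{eq:three} and the inequality $Ms-\beta s^2\le M^2/(4\beta)$, this gives
\[
f_{i_t}(u_{t-1})-f_{i_t}(x_*)\le\omega(0)+\frac{M^2}{4\beta}+\beta\left(\|u_{t-1}-x_*\|^2-\|u_t-x_*\|^2\right).
\]
Take expectations, average over $t$, and use convexity. The resulting bound is $\omega(0)+M^2/(4\beta)+\beta R^2/T$, as claimed.
\end{proof}

\subsection{Variance reduced fast gradient method}
The usual analysis of variance reduction bounds differences of gradients by differences of function values. This is unavailable here, because a model may have sharp kinks even when $\omega$ is small. Instead, Algorithm \ref{alg:vr} gives each component its own accelerated sequence $z_i^s$. Linear corrections $h_i^s$ bring the averages of these sequences together, and the Lipschitz constant is used only to pay for their final disagreement.

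The method combines known ideas. Its weights follow the intermediate gradient method \cite{DGNinter}, its corrections follow progressive hedging \cite{RW}, and its epochs follow SVRG \cite{SVRG}. It is also related to Point-SAGA \cite{Defazio} and to accelerated ADMM \cite{Ouyang}.

\begin{algorithm}[H]
\caption{Variance reduced fast gradient method with $(\delta,L,q)$-model.}\label{alg:vr}
\textbf{Inputs:} number of epochs $S\ge1$, $\theta\in[1,S]$, $\beta>0$.
\begin{algorithmic}[1]
\STATE Set $\sigma=\beta/\theta^2$, $u_{0,m}=0$, and $z_i^0=h_i^0=0$ for $i=1,\dots,m$.
\FOR{$s=1,\dots,S$}
\STATE Set $\theta_s=\min\{(s+1)/2,\theta\}$. For $u\in Q$, define
\begin{align*}
y_i(u)&=(1-1/\theta_s)z_i^{s-1}+u/\theta_s,\\
V_i(u)&=\arg\min_{v\in Q}\left\{\theta_s\big(\phi_{i,y_i(u)}(v)-\langle h_i^{s-1},v\rangle\big)+\beta\|v-u\|^2\right\}.
\end{align*}
\STATE Set $u_{s,0}=u_{s-1,m}$. For $t=1,\dots,m$, draw $i$ uniformly from $\{1,\dots,m\}$ and set $u_{s,t}=V_i(u_{s,t-1})$.
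\STATE Draw $t$ uniformly from $\{0,\dots,m-1\}$ and set $\widetilde u_s=u_{s,t}$.
\STATE Calculate $v_i^s=V_i(\widetilde u_s)$ for all $i$, and $\bar v^s=\av v_i^s$. Set
\[
z_i^s=(1-1/\theta_s)z_i^{s-1}+v_i^s/\theta_s,\qquad h_i^s=h_i^{s-1}-\sigma\theta_s(v_i^s-\bar v^s).
\]
\ENDFOR
\end{algorithmic}
\textbf{Output:} $\widehat x=\frac1A\sum_{s=1}^S\theta_s\bar v^s$, where $A=\sum_{s=1}^S\theta_s$.
\end{algorithm}

All draws are independent. Evaluating $V_i$ takes one call, and one of the points $v_i^s$ has already been found in line 4. Hence an epoch takes $2m-1$ calls.

\begin{theorem}\label{thm:vr}
Let $\theta\in[1,S]$ attain the minimum in the definition of $E_S(R/\sqrt m)$. Put $t_0=R/(\theta\sqrt{mS})$ and $\beta_0=2\omega(t_0)/t_0^2$.
\begin{enumerate}
\item[(a)] If $M<\infty$ and $\beta=\beta_0+M\theta\sqrt m/R$, then Algorithm \ref{alg:vr} satisfies
\[
\E f(\widehat x)-f(x_*)\le\frac{6MR}{\sqrt m\,S}+9E_S\!\left(\frac R{\sqrt m}\right).
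\]
\item[(b)] If $m=1$ and $\beta=\beta_0$, then $f(\widehat x)-f(x_*)\le9E_S(R)$ for every $M\in(0,\infty]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $F_i=f_i-f_i(x_*)$, $\Delta=\omega(t_0)$ and $H_s=\av\|h_i^s\|^2$. By \eqref{eq:quad}, $\omega(t)\le\Delta+\frac\beta2t^2$ for all $t\ge0$.

\emph{One epoch.} Let $\phi$ be the model of $f_i$ at $y=y_i(\widetilde u_s)$. Since $z_i^s-y=(v_i^s-\widetilde u_s)/\theta_s$, Definition \ref{def:model} and the convexity of $\phi$ give
\[
\theta_s^2f_i(z_i^s)\le(\theta_s^2-\theta_s)f_i(z_i^{s-1})+\theta_s\phi(v_i^s)+\frac\beta2\|v_i^s-\widetilde u_s\|^2+\theta_s^2\Delta .
\]
Apply \eqref{eq:three} with $x=x_*$, and use $\phi(x_*)\le f_i(x_*)$. We get
\begin{equation}\label{eq:epoch}
\begin{aligned}
\theta_s^2F_i(z_i^s)-(\theta_s^2-\theta_s)F_i(z_i^{s-1})
&\le\theta_s\langle h_i^{s-1},v_i^s-x_*\rangle-\frac\beta2\|v_i^s-\widetilde u_s\|^2\\
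&\quad+\beta\left(\|\widetilde u_s-x_*\|^2-\|v_i^s-x_*\|^2\right)+\theta_s^2\Delta .
\end{aligned}
\end{equation}

By induction, $\av h_i^{s-1}=0$. Expanding $\|h_i^s\|^2$, we therefore find
\begin{equation}\label{eq:dual}
\begin{aligned}
\theta_s\av\langle h_i^{s-1},v_i^s-x_*\rangle
&=\theta_s\av\langle h_i^{s-1},v_i^s-\bar v^s\rangle\\
&=\frac{H_{s-1}-H_s}{2\sigma}+\frac{\sigma\theta_s^2}2\av\|v_i^s-\bar v^s\|^2\\
&\le\frac{H_{s-1}-H_s}{2\sigma}+\frac\beta2\av\|v_i^s-\widetilde u_s\|^2 .
\end{aligned}
\end{equation}
The last step uses $\sigma\theta_s^2\le\beta$ and the fact that the mean minimizes the average squared distance.

The maps $V_i$ are fixed during the epoch. Thus $\av\|V_i(u_{s,t})-x_*\|^2$ is the conditional expectation of $\|u_{s,t+1}-x_*\|^2$ given the earlier draws. Averaging over the index $t$ of line 5 gives
\begin{equation}\label{eq:tele}
\E\left[\|\widetilde u_s-x_*\|^2-\av\|v_i^s-x_*\|^2\right]
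=\frac1m\E\left[\|u_{s,0}-x_*\|^2-\|u_{s,m}-x_*\|^2\right].
\end{equation}

\emph{Summation.} Put $b_s=\theta_s^2-\theta_{s+1}^2+\theta_{s+1}$ for $s<S$, and $b_S=\theta_S^2$. These numbers are nonnegative, because $\theta_{s+1}^2-\theta_{s+1}\le(\theta_{s+1}-\frac12)^2\le\theta_s^2$. Since $\theta_1=1$, their sum is $A$. Average \eqref{eq:epoch} over $i$, use \eqref{eq:dual} and \eqref{eq:tele}, and sum over $s$:
\begin{equation}\label{eq:sum}
\E\Big[\sum_{s=1}^Sb_s\av F_i(z_i^s)+\frac{H_S}{2\sigma}\Big]\le\frac{\beta R^2}m+A\theta\Delta .
\end{equation}

Let $\widehat z_i=\frac1A\sum_sb_sz_i^s\in Q$. Summing the identities $\theta_s^2z_i^s-(\theta_s^2-\theta_s)z_i^{s-1}=\theta_sv_i^s$ shows that $\widehat z_i=\frac1A\sum_s\theta_sv_i^s$. Hence $h_i^S=\sigma A(\widehat x-\widehat z_i)$. For $M<\infty$, it follows that
\[
AF_i(\widehat x)\le AF_i(\widehat z_i)+\frac{M\|h_i^S\|}\sigma\le\sum_{s=1}^Sb_sF_i(z_i^s)+\frac{\|h_i^S\|^2+M^2}{2\sigma}.
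\]
We also have $\theta_s\ge\theta(s+1)/(2S)$, and so $A\ge\theta S/4$. Now \eqref{eq:sum} yields
\begin{equation}\label{eq:final}
\E f(\widehat x)-f(x_*)\le\frac{4\beta R^2}{m\theta S}+\frac{2M^2\theta}{\beta S}+\theta\Delta .
\end{equation}
Here $\theta\Delta=E_S(R/\sqrt m)$ and $4\beta_0R^2/(m\theta S)=8\theta\Delta$. Substituting the value of $\beta$ proves (a).

If $m=1$, the method is deterministic and $\widehat x=\widehat z_1$. Then \eqref{eq:final} holds without its middle term, which proves (b).
\end{proof}

\begin{remark}\label{rem:batch}
For any $m$, the function $\av\phi_{i,y}$ is a $(\delta,L,q)$-model of $f$ at $y$, and it costs one pass. Applying (b) to it gives a deterministic \emph{full-batch} method with error at most $9E_N(R)$ after $N$ passes.
\end{remark}

\section{Lower bounds for finite sums with $(\delta,L,q)$-model}\label{sec:lower}

In both constructions, $Q=B_R$ and the instance is drawn from a finite family. We bound the average error of every deterministic method. Conditioning on the random seed gives the same bound for a randomized method, and therefore for its expected error on some instance of the family. As in \cite{WS}, the functions ignore small correlations with hidden directions, so no assumption on the span of the queries is needed.

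\subsection{A chain shared among the components}

Put $\ell=\lfloor m/2\rfloor$. Similarly to \cite{WS}, we divide the calls into consecutive \emph{rounds}. A round is completed by the call that brings the number of distinct components called in it to $\ell+1$. Since $\ell+1>m/2$, a method with at most $mN$ calls completes fewer than $2N$ rounds.

\begin{theorem}\label{thm:shared}
Let $m,N,T\ge1$ and $M\in(0,\infty]$. Consider a randomized method that, whatever the answers, makes at most $T$ calls and completes fewer than $2N$ rounds. There is an instance with $Q=B_R$, of dimension polynomial in $m,N,T$, on which
\[
\E f(\widehat x)-f(x_*)\ge\frac1{1152}\min\left\{E_N(R),\ \frac{MR}{\sqrt m\,N}\right\}.
\]
All components of this instance have a common minimizer.
\end{theorem}

We first describe the instance and prove two lemmas about it. Set
\[
K=2N,\qquad\eta=\frac1{18K},\qquad d=\frac R{\sqrt{2K}},\qquad\Lambda=\frac{2\sqrt m}d,
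\]
\[
c=\frac1{144}\min\left\{E_N(R),\frac{MR}{\sqrt m\,N}\right\}.
\]
Let $D$ be the least prime with $D\ge2600(T+m)K^3$, and let $\gamma=1/D$. Then $D>m$ and $2\gamma\le\eta$.

\emph{The secret.} Let $\mathcal C$ be the set of polynomials of degree at most $\ell$ over the field $\mathbb F_D$. The values of a polynomial at $1,\dots,m$ are its \emph{shares}. We need three elementary facts:
\begin{itemize}
\item distinct polynomials agree in at most $\ell\le m/2$ shares;
\item any $\ell+1$ shares determine the polynomial;
\item any $\ell$ or fewer shares are consistent with at least $D$ polynomials.
\end{itemize}
A \emph{path} is a sequence $J=(J_1,\dots,J_K)\in\mathcal C^K$. The secret will be a uniformly random path.

\emph{The space.} Put $Z=D^{mK}$ and $n_0=\lceil4\gamma^{-2}\ln Z\rceil$. There are $Z$ unit vectors in $\R^{n_0}$ whose pairwise inner products have absolute value at most $\gamma$. Indeed, for independent normalized sign vectors, Hoeffding's inequality bounds the failure probability of one pair by $2e^{-n_0\gamma^2/2}\le2/Z^2$, and there are fewer than $Z^2/2$ pairs. Such families are a familiar tool in convex lower bounds; see, e.g., \cite{Feldman}.

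A point $x$ consists of blocks $x^{k,i}\in\R^{n_0}$ with $1\le k\le K$ and $0\le i\le m$. We call $x^k=(x^{k,0},\dots,x^{k,m})$ its $k$-th \emph{level}. The dimension $n=K(m+1)n_0$ is polynomial in $m,N,T$. A path $J$ has a label in each block:
\[
(J_1,\dots,J_k)\ \text{ in block }(k,0),\qquad(J_1,\dots,J_{k-1},J_k(i))\ \text{ in block }(k,i),\ i\ge1 .
\]
Each block has at most $Z$ possible labels. Assign distinct vectors of our family to them, and let $e^{k,i}(J)$ be the vector of the label of $J$. Define a point $X(J)$ by
\[
X(J)^{k,0}=d\,e^{k,0}(J),\qquad X(J)^{k,i}=\frac d{\sqrt m}\,e^{k,i}(J)\quad(i\ge1).
\]
Then $\|X(J)\|^2=2Kd^2=R^2$. Let $\Pi$ be the convex hull of all points $X(J)$, and let $\Pi_k$ be its projection onto the $k$-th level. The convex functions
\[
\rho(x)=\dist(x,\Pi),\qquad\rho_k(x)=\dist(x^k,\Pi_k)
\]
do not depend on the secret.

\emph{The functions.} For a secret $J$ and $1\le i\le m$, define
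\[
p_0\equiv1,\qquad p_k(x)=\frac1d\langle x^{k,0},e^{k,0}(J)\rangle,\qquad w_{k,i}(x)=\frac{\sqrt m}d\langle x^{k,i},e^{k,i}(J)\rangle .
\]
One can view $x\in\Pi$ as a probability distribution on paths. Up to an error $\gamma$, the number $p_k(x)$ is then the probability of following $J$ for $k$ steps. Similarly, $w_{k,i}(x)$ is the probability of following $J$ for $k-1$ steps and matching the $i$-th share of the next step. For $1\le k\le K$, put
\begin{align*}
g_{k,i}&=\sum_{j=1}^k\left(p_{j-1}-w_{j,i}-3\eta\right)+\Lambda\rho_k+2\Lambda\sum_{j=k+1}^K\rho_j,\\
f_i^{[k]}&=c\left(\max\{0,g_{1,i},\dots,g_{k,i}\}+\Lambda\sqrt K\,\rho\right).
\end{align*}
The components are $f_i=f_i^{[K]}$. The function $f_i^{[k]}$ depends on the secret only through $J_1,\dots,J_{k-1}$ and the single share $J_k(i)$.

\emph{The oracle.} Let $\kappa(y)$ be the least $k\in\{1,\dots,K\}$ with $p_k(y)\le\eta$, and let $\kappa(y)=K$ if there is none. The oracle returns $\phi_{i,y}=f_i^{[\kappa(y)]}$.

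\begin{lemma}\label{lem:polytope}
For all $1\le k\le K$ and $1\le i\le m$, we have on $\R^n$
\begin{equation}\label{eq:level}
p_k\le1+\Lambda\rho_k,\qquad-w_{k,i}\le\eta+\Lambda\rho_k,\qquad p_k-w_{k,i}\le\eta+\Lambda\rho_k ,
\end{equation}
and on $\Pi$
\begin{equation}\label{eq:code}
\av w_{k,i}\le\frac{p_{k-1}+p_k}2+\eta .
\end{equation}
\end{lemma}

\begin{proof}
Consider a point $X(J')$. Let $P_k$ and $W_{k,i}$ be the indicators that $J'$ and $J$ have the same label in blocks $(k,0)$ and $(k,i)$, respectively, and let $P_0=1$. Clearly $0\le P_k\le W_{k,i}\le P_{k-1}$. Moreover,
\[
\av W_{k,i}\le\frac{P_{k-1}+P_k}2 .
\]
This is immediate if $P_{k-1}=P_k$. Otherwise $P_{k-1}=1$ and $J'_k\ne J_k$, so at most $m/2$ shares agree.

At $X(J')$ we have $p_k\le1$, $|p_k-P_k|\le\gamma$ and $|w_{k,i}-W_{k,i}|\le\gamma$. Since $2\gamma\le\eta$, this point satisfies \eqref{eq:code} and
\[
p_k\le1,\qquad-w_{k,i}\le\eta,\qquad p_k-w_{k,i}\le\eta .
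\]
All these inequalities are affine, so they hold on $\Pi$. The left-hand sides of the last three depend only on $x^k$ and are $\Lambda$-Lipschitz. Comparing $x^k$ with its nearest point in $\Pi_k$ gives \eqref{eq:level}.
\end{proof}

\begin{lemma}\label{lem:instance}
For every secret $J$, the following statements hold.
\begin{enumerate}
\item[(i)] Each $f_i^{[k]}$ is convex and $M$-Lipschitz.
\item[(ii)] The function $\phi_{i,y}$ is a $(\delta,L,q)$-model of $f_i$ at $y$.
\item[(iii)] Each $f_i$ is nonnegative and vanishes at $X(J)$.
\item[(iv)] If $p_k(x)\le\eta$ for some $k\in\{1,\dots,K\}$, then $f(x)\ge c/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Convexity is clear. The function $g_{k,i}$ is a sum of $2\Lambda$-Lipschitz functions of the $K$ separate levels, so it is $2\Lambda\sqrt K$-Lipschitz. Thus the Lipschitz constant of $f_i^{[k]}$ is at most
\[
3c\Lambda\sqrt K=\frac{12\sqrt2\,c\sqrt m\,N}R\le M .
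\]

(ii) Let $k=\kappa(y)$. Clearly $f_i^{[k]}\le f_i$, with equality if $k=K$. Suppose that $k<K$, so that $p_k(y)\le\eta$. For $k'>k$, regrouping the terms and using \eqref{eq:level} gives
\begin{align*}
g_{k',i}-g_{k,i}&=(p_k-\Lambda\rho_k)+\sum_{k<j<k'}(p_j-w_{j,i}-2\Lambda\rho_j)\\
&\qquad+(-w_{k',i}-\Lambda\rho_{k'})-3\eta(k'-k)\\
&\le\min\{p_k,1\}-2\eta .
\end{align*}
Let $x$ be a point with $f_i(x)>f_i^{[k]}(x)$, and put $\tau=\min\{p_k(x),1\}-\eta$. The last inequality shows that $\tau\in[\eta,1]$ and $f_i(x)-f_i^{[k]}(x)\le c\tau$. Also,
\[
\|x-y\|\ge d\,\big(p_k(x)-p_k(y)\big)\ge\tau d .
\]
We have $\eta=1/(36N)$ and $d=R/(2\sqrt N)$. Lemma \ref{lem:E}(iii) with $a=36$ and $b=2$ therefore gives $c\tau\le\omega(\tau d)\le\omega(\|x-y\|)$.

(iii) Nonnegativity is clear. At $X(J)$ all the distances vanish and $p_j=w_{j,i}=1$, so $g_{k,i}=-3k\eta<0$.

(iv) Consider the affine function
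\[
\Gamma=\sum_{j=1}^k\left(p_{j-1}-\av w_{j,i}\right)+\frac{p_k}2 .
\]
By \eqref{eq:code}, on $\Pi$ we have
\[
\Gamma\ge\sum_{j=1}^k\Big(\frac{p_{j-1}-p_j}2-\eta\Big)+\frac{p_k}2\ge\frac12-K\eta .
\]
For $j\ge1$, the gradients of the functions $p_j$ and $\av w_{j,i}$ are mutually orthogonal and have norm $1/d$. Hence $\Gamma$ is Lipschitz with constant $\sqrt{2K}/d\le\Lambda\sqrt K$, and $\Gamma+\Lambda\sqrt K\rho\ge\frac12-K\eta$ everywhere. It follows that
\begin{align*}
\frac{f(x)}c&\ge\av g_{k,i}(x)+\Lambda\sqrt K\rho(x)\ge\Gamma(x)+\Lambda\sqrt K\rho(x)-\frac{p_k(x)}2-3K\eta\\
&\ge\frac12-\frac92K\eta=\frac14 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shared}]
Fix a deterministic method and draw $J$ uniformly. Let $(i_t,y_t)$ be the $t$-th call. We treat the output as one more point $y_t$, so that $t\le T+1$. Let $k_t$ be one plus the number of rounds completed before $y_t$ is chosen. By assumption, $k_t\le K$.

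Consider an auxiliary run, in which the $t$-th call is answered by
\[
f_{i_t}^{[\min\{\kappa(y_t),\,k_t\}]} .
\]
The index $\min\{\kappa(y_t),k_t\}$ is determined by the values $p_j(y_t)$ with $j<k_t$. Thus the answer is determined by the call, the polynomials $J_1,\dots,J_{k_t-1}$, and the share $J_{k_t}(i_t)$. We say that the call \emph{opens} this share. A completed round opens $\ell+1$ shares of its polynomial and so determines it. By induction, the auxiliary run up to the choice of $(i_t,y_t)$ is a function of the shares opened before.

Condition on these shares, and write $k=k_t$. The position of each opened share is determined by the values opened earlier. Hence the conditioning only prescribes $J_1,\dots,J_{k-1}$ and at most $\ell$ shares of $J_k$. The point $y_t$ is now fixed, while $J_k$ is uniform on a set of $D'\ge D$ polynomials. The corresponding $D'$ vectors $e^{k,0}(J)$ have a Gram matrix of operator norm at most $1+D'\gamma$. The conditional expectation of $p_k(y_t)^2$ is therefore at most
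\[
\Big(\frac1{D'}+\gamma\Big)\frac{R^2}{d^2}\le\frac{4K}D .
\]
By Markov's inequality and a union bound, the probability that $p_{k_t}(y_t)>\eta$ for some $t$ is at most
\[
\frac{4K(T+1)}{D\eta^2}=\frac{1296K^3(T+1)}D\le\frac12 .
\]

Outside this event, $\kappa(y_t)\le k_t$ at every call, so the auxiliary run coincides with the true one. Lemma \ref{lem:instance}(iv) then applies to the output and gives $f(\widehat x)\ge c/4$. Since $f(x_*)=0$, the average error is at least $c/8$.
\end{proof}

\begin{remark}
The number of calls $T$ affects only the dimension. A method may therefore choose any $\lfloor m/2\rfloor$ components, solve a subproblem for them with many adaptive calls, and complete at most one round in doing so. Such local work cannot overcome the bound.
\end{remark}

\subsection{A separate chain for each component}

The second bound adapts the maximum of coordinates of Nemirovski and Yudin \cite{NY} and the direct sum argument of \cite{WS}. We add a function $\nu$ that caps the model error, which is needed when $q<1$.

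\begin{theorem}\label{thm:private}
Let $m,N\ge1$ and $M\in(0,\infty]$. For every randomized method with at most $mN$ calls, there is an instance with $Q=B_R$, of dimension $O(m^3N^5)$, on which
\[
\E f(\widehat x)-f(x_*)\ge\frac1{512}\min\left\{E_N\!\left(\frac R{\sqrt m}\right),\ \frac{MR}{\sqrt{mN}}\right\}.
\]
\end{theorem}

\begin{proof}
In this proof, set
\[
K=2N,\qquad\eta=\frac1{8K},\qquad d=\frac R{\sqrt{mK}},\qquad D=128m^2K^4,
\]
and let $c$ be $1/64$ of the minimum in the statement. The coordinates of $x$ are $x_{i,k,a}$ with $1\le i\le m$, $1\le k\le K$ and $1\le a\le D$. Draw independent uniform indices $J_{i,k}\in\{1,\dots,D\}$. Define
\[
p_{i,k}(x)=\frac{x_{i,k,J_{i,k}}}d,\qquad\nu(x)=\max\Big\{0,\ \max_{i,k,a}\frac{-x_{i,k,a}}d\Big\},
\]
\[
f_i^{[k]}=c\max\Big\{\nu,\ \max_{1\le j\le k}\left(1-p_{i,j}-3j\eta\right)\Big\},\qquad f_i=f_i^{[K]} .
\]
These functions are convex, nonnegative, and Lipschitz with constant $c/d\le M$. They all vanish at the point whose $mK$ selected coordinates equal $d$ and whose other coordinates are zero. This point has norm $R$.

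At $(i,y)$, the oracle returns $f_i^{[k]}$ for the least $k\le K$ such that $|p_{i,j}(y)|\le\eta$ for all $j\ge k$. If there is no such $k$, it returns $f_i$.

Let us check that the answer is a model. Suppose that $\xi=(f_i(x)-f_i^{[k]}(x))/c$ is positive. Then the maximum defining $f_i(x)$ is attained at some $j>k$. Comparing this term with $\nu$ and with the $k$-th term gives
\[
\xi\le1,\qquad\xi\le p_{i,k}(x)-p_{i,j}(x)-3\eta .
\]
Thus $\tau=\max\{\xi,\eta\}$ lies in $[\eta,1]$, and
\[
\tau\le p_{i,k}(x)-p_{i,j}(x)-2\eta\le p_{i,k}(x-y)-p_{i,j}(x-y)\le\frac{\sqrt2\,\|x-y\|}d .
\]
Apply Lemma \ref{lem:E}(iii) with $r=R/\sqrt m$, $s=d/\sqrt2$, $a=16$ and $b=2$. It gives $c\xi\le c\tau\le\omega(\tau d/\sqrt2)\le\omega(\|x-y\|)$, as required.

Now fix a deterministic method. Call $J_{i,j}$ \emph{fresh} while fewer than $j$ calls to component $i$ have been answered. Consider an auxiliary run in which the oracle, when choosing $k$, treats $p_{i,j}(y)$ as zero for every fresh index. Its $j$-th answer about component $i$ depends only on the call and on the indices $J_{i,j'}$ with $j'\le j$.

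Consequently, given the indices that are no longer fresh, the next query or output $y$ is fixed, and the fresh indices are uniform. The conditional expectation of the sum of $p_{i,j}(y)^2$ over the fresh indices is at most $R^2/(Dd^2)=mK/D$. There are at most $mN+1\le mK$ points $y$. Hence, with probability at least
\[
1-\frac{m^2K^2}{D\eta^2}=\frac12,
\]
each of them satisfies $|p_{i,j}(y)|\le\eta$ for all indices that are fresh when it is chosen.

On this event the auxiliary and true runs coincide. At least $m/2$ components receive fewer than $K$ calls. For each of them $J_{i,K}$ is still fresh at the end, so $f_i(\widehat x)\ge c(1-\eta-3K\eta)\ge c/2$. Thus $f(\widehat x)\ge c/4$, and the average error is at least $c/8$.
\end{proof}

\section{Minimax rate with $(\delta,L,q)$-model}\label{sec:rate}

\begin{theorem}\label{thm:main}
Let $m,N\ge1$ be integers, $M\in(0,\infty]$ and $q\in[0,2)$. If $q=0$, assume that $\delta\le MR$. Put
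\[
\Phi_N=\min\left\{\omega(0)+\frac{MR}{\sqrt{mN}},\ \ \frac{MR}{\sqrt m\,N}+E_N\!\left(\frac R{\sqrt m}\right),\ \ E_N(R)\right\}.
\]
Then the minimax error of Definition \ref{def:risk} satisfies
\[
\frac{\Phi_N}{1700}\le\mathcal R_N\le81\,\Phi_N .
\]
The lower bound holds already for Euclidean balls of dimension polynomial in $m$ and $N$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Remark \ref{rem:batch} covers the third term of the minimum, which is the only finite one if $M=\infty$. Let $M<\infty$. Theorem \ref{thm:sgd} with $T=mN$ covers the first term. For $N=1$, the second term is at least the first one. For $N\ge2$, run Algorithm \ref{alg:vr} with $S=\lfloor N/2\rfloor\ge N/3$ epochs, which takes fewer than $mN$ calls. Lemma \ref{lem:E}(iii), with $S$ in place of $N$ and with $a=3$, $b=\sqrt3$, $s=r/\sqrt N$, shows that $E_S(r)\le9E_N(r)$. By Theorem \ref{thm:vr}(a), the expected error is at most
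\[
\frac{18MR}{\sqrt m\,N}+81E_N\!\left(\frac R{\sqrt m}\right).
\]

\emph{Lower bound.} We first show that $\mathcal R_N\ge\omega(0)/2$. Take $Q=[-R,R]$ and $a=\omega(0)/(2R)\le M$. Let all components equal $ax$, or let all of them equal $-ax$. In both cases the constant $-aR$ is a model at every point, so the output has the same distribution. The two expected errors add up to $2aR=\omega(0)$, which proves the claim.

Next, considering which term attains each of the two minima below, we see that
\[
\Phi_N\le\omega(0)+\min\left\{\frac{MR}{\sqrt m\,N},E_N(R)\right\}+\min\left\{E_N\!\left(\frac R{\sqrt m}\right),\frac{MR}{\sqrt{mN}}\right\}.
\]
By Theorem \ref{thm:shared} with $T=mN$ and Theorem \ref{thm:private}, the right-hand side is at most $(2+1152+512)\mathcal R_N\le1700\,\mathcal R_N$.
\end{proof}

\begin{remark}
Theorem \ref{thm:shared} and Remark \ref{rem:batch} give $\mathcal R_N\asymp E_N(R)$ whenever $M\ge\sqrt m\,NE_N(R)/R$, and in particular for $M=\infty$. In this range, and for $q\ge1$, the fast gradient rate in \eqref{eq:source} cannot be improved by randomization or by access to separate components. For $q<1$, the best possible improvement of \eqref{eq:source} is given by Lemma \ref{lem:E}(ii), and a full-batch method attains it.
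\end{remark}

\begin{corollary}\label{cor:threshold}
Fix $m,R,L$, $\delta>0$, $M<\infty$ and $q\in(1,2)$. For all sufficiently large $N$, depending on these parameters,
\[
\mathcal R_N\asymp\frac1{N^{(3q-2)/2}}\cdot
\begin{cases}
\delta R^q/m^{q/2},&1<q<4/3,\\[2pt]
\min\left\{MR/\sqrt m+\delta R^{q}/m^{q/2},\ \delta R^{q}\right\},&q=4/3,\\[2pt]
\delta R^q,&4/3<q<2 .
\end{cases}
\]
\end{corollary}

\begin{proof}
Multiply the three terms of $\Phi_N$ by $N^{(3q-2)/2}$ and use Lemma \ref{lem:E}(i). The first tends to infinity, and the third tends to $\delta R^q$. The second equals
\[
\frac{MR}{\sqrt m}\,N^{(3q-4)/2}+\frac{\delta R^q}{m^{q/2}}+o(1).
\]
The three cases correspond to the sign of $3q-4$.
\end{proof}

\begin{remark}
For affine models valid on all of $\R^n$ there is no such threshold. Indeed, apply \eqref{eq:quad} with $t_0=R/(\sqrt m\,N^{3/2})$. The result of \cite{RJS} quoted in the introduction then gives the error $O(E_N(R/\sqrt m))$ for every $q\ge1$ and large $N$. So for $q>4/3$, $\delta>0$ and large $N$, allowing nonlinear models increases the minimax error by a factor of order at least $m^{q/2}$.
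\end{remark}

\begin{corollary}
Let $q\in[1,2)$ and $\varepsilon>0$, and let $N(\varepsilon)$ be the least integer $N\ge1$ with $\mathcal R_N\le\varepsilon$. Put
\[
K_M=\frac{MR}\varepsilon,\qquad K_L=\sqrt{\frac{LR^2}\varepsilon},\qquad K_\delta=\left(\frac{\delta R^q}\varepsilon\right)^{\frac2{3q-2}} .
\]
Then the corresponding number of calls satisfies
\[
mN(\varepsilon)\asymp m+\min\left\{K_M^2,\ \ \sqrt m\,(K_M+K_L)+m^{\frac{2q-2}{3q-2}}K_\delta,\ \ m(K_L+K_\delta)\right\}.
\]
\end{corollary}

\begin{proof}
By Lemma \ref{lem:E}(i), every summand in $\Phi_N$ is a multiple of $N^{-\alpha}$ with $\alpha\in[\frac12,2]$. Changing $\varepsilon$ by an absolute factor thus changes the required $N$ by at most an absolute factor. It remains to solve for $N$ in each summand and to round up.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We found the dimension-free minimax error, up to absolute constants, for convex finite sums whose components are given by $M$-Lipschitz $(\delta,L,q)$-models, assuming $\delta\le MR$ when $q=0$. For every budget of at least one pass, one of three methods is optimal: the stochastic gradient method, Algorithm \ref{alg:vr}, or its full-batch version. Without a Lipschitz bound, the full-batch method is always optimal. With a fixed Lipschitz bound and $\delta>0$, the asymptotic benefit of variance reduction disappears when the degree exceeds $4/3$.

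Several questions remain. Algorithm \ref{alg:vr} uses the parameters of the model, and a universal version would be useful. We did not try to minimize the dimension of the hard instances. Finally, we did not treat strongly convex sums or sums of variational inequalities, where secret sharing may also give lower bounds.

\end{document}
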